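\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}

\title{The Capacity Cost of Linear Mode Connectivity\\ in Sparse Mixture-of-Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independently trained Mixture-of-Experts (MoE) models are often joined by a straight path of low loss once their experts and hidden units are aligned. We determine how much a sparse MoE can memorize while keeping this property. A Top-$k$ layer with $n$ experts of $p$ parameters each can store about $np$ random facts. We prove that with a random router, two independent runs can be linearly connected only up to $n^{1/2+o(1)}p$ facts, the geometric mean of the active and total parameter counts. Beyond this point, for every training algorithm and every alignment, the segment between two Top-$1$ models contains a model that is no better than chance. For fixed $k\ge2$ the loss barrier is equally high, unless the expert outputs become polynomially large and cancel. For trained routers of bounded operator norm that keep correlation $\eta$ with their initialization, the threshold is $n^{1-\eta^2/(4-2\eta^2)+o(1)}p$. A matching construction shows that this exponent is exact for every $\eta$. The obstruction extends to arbitrary finite-precision experts and expert-by-expert merging rules, and it applies to zero-loss solutions found by gradient flow.
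\end{abstract}

\section{Introduction}

A sparse Mixture-of-Experts (MoE) layer sends each input to a few of its many experts \cite{shazeer,fedus}. It stores a great deal at little computational cost, because each expert needs to know only the inputs it receives. Averaging the weights of two such layers changes which inputs an expert receives. This paper quantifies the resulting conflict between storage and averaging.

\textbf{Linear Mode Connectivity.} Two networks exhibit linear mode connectivity (LMC) if the loss stays low on the segment between their weights \cite{frankle}. Entezari et al.\ \cite{entezari} conjectured that wide, independently trained networks have this property after a permutation of hidden units, and Ainsworth et al.\ \cite{ainsworth} gave algorithms that find such permutations. Ferbach et al.\ \cite{ferbach} proved it for wide two-layer networks trained in the mean-field regime. They also gave width bounds for deep networks with independent neurons. These results concern networks without a router.

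\textbf{Merging Mixtures of Experts.} Tran, Trinh, Bui and Nguyen \cite{tran} characterized the symmetries of MoE gating, proposed an algorithm that aligns experts and their hidden units, and observed LMC in many settings. They suggest that permutations suffice for LMC in MoE, and they name the absence of a bound on the loss barrier as a limitation. Huang et al.\ \cite{huang} later reported that merging can disrupt routing. Wang et al.\ \cite{wang} found that changed routes can still give similar outputs, and attributed this to redundancy. We know of no earlier result that says how much redundancy is required.

\textbf{Memorization Capacity.} Jelassi et al.\ \cite{jelassi} showed that adding experts mainly improves memorization, and that the number of Gaussian inputs an MoE can label scales with its total parameter count. We therefore study the same kind of task. A single network with $h$ hidden units in dimension $d$ can fit order $hd$ points \cite{baum,bubeck}, so $n$ experts can fit about $nhd$.

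\textbf{Contribution.} We find the exact exponent of the capacity that is compatible with LMC. With a random router it is $n^{1/2+o(1)}hd$. Thus connectivity requires experts about $\sqrt n$ times wider than fitting the data does.
\begin{enumerate}
\item Section~\ref{sec:group} specifies the allowed alignments. It also defines the \emph{retention} $\eta$, which measures how much the trained router depends on the random seed.
\item Section~\ref{sec:lower} shows that LMC fails above $n^{1-\alpha(\eta)}hd$ facts, where $\alpha(\eta)=\eta^2/(4-2\eta^2)$. Nothing is assumed about how the experts are trained or how the alignment is chosen. For $k\ge2$ the conclusion excludes paths with very large cancelling outputs.
\item Section~\ref{sec:upper} gives a training algorithm whose runs are linearly connected below this threshold.
\item Section~\ref{sec:flow} shows that gradient flow reaches zero loss far above the threshold. For Top-$1$ routing, this yields trained global minimizers that no alignment connects.
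\end{enumerate}
Section~\ref{sec:prelim} fixes the setting. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Sparse Mixture-of-Experts}

We use the architecture of \cite{tran} with a scalar output, which also covers vector outputs followed by a fixed linear readout.

\textbf{Expert.} With $\sigma$ the ReLU, an expert of width $h$ on $\R^d$ is
\[
\cE(x;\theta)=v_0+\sum_{r=1}^h v_r\,\sigma(A_r\cdot x+u_r).
\]

\textbf{Sparse gating.} The weights are $\phi=(W_i,b_i,\theta_i)_{i=1}^n$. The \emph{router} computes the scores $s_i(x)=W_i\cdot x+b_i$. Let $T(x)$ be the set of indices of the $k$ largest scores, with ties broken by index. The gate weight and the \emph{contribution} of expert $i$, and the output of the layer, are
\[
\pi_i(x)=\frac{\mathbf 1\{i\in T(x)\}\,e^{s_i(x)}}{\sum_{j\in T(x)}e^{s_j(x)}},\qquad
F_i(x;\phi)=\pi_i(x)\,\cE(x;\theta_i),\qquad
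\cS(x;\phi)=\sum_{i=1}^nF_i(x;\phi).
\]

\textbf{Task.} The data are $M$ \emph{facts} $(x_a,y_a)$. The \emph{keys} $x_a$ have law $\mu=N(0,I_d)$, the labels $y_a$ are uniform signs, and all are independent. The loss and the \emph{energy} are
\[
\cL(\phi)=\frac1M\sum_{a}\big(\cS(x_a;\phi)-y_a\big)^2,\qquad
\cQ(\phi)=\frac1M\sum_a\sum_iF_i(x_a;\phi)^2 .
\]
The zero predictor has loss $1$. For $k=1$, the energy is the mean square of the output.

\textbf{Asymptotics.} We fix $k$ and an arbitrary constant $C_0$, and let $n\to\infty$ with
\begin{equation}\label{eq:regime}
d\ge n,\qquad h\ge n,\qquad d,h,M\le n^{C_0}.
\end{equation}
``With high probability'' means with probability $1-o(1)$. The letters $C$ and $c$ denote positive constants that do not depend on $n$.

\subsection{Linear Mode Connectivity}

A \emph{training algorithm} is any measurable map from the data and an independent random seed $\omega$ to weights $\phi$. We require the router entries to be at most $n^{C_0}$ in absolute value. (A Gaussian router violates this with vanishing probability, and on that event we reset it to zero.) The expert weights are unrestricted.

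Two \emph{independent runs} $\phi_A,\phi_B$ use the same data and independent seeds. Their barrier \cite{frankle,entezari} is
\[
B(\phi_A,\phi_B)=\sup_{t\in[0,1]}\Big[\cL\big((1-t)\phi_A+t\phi_B\big)-(1-t)\cL(\phi_A)-t\cL(\phi_B)\Big].
\]

\section{Symmetries and Seed Dependence of Mixture-of-Experts}\label{sec:group}

\subsection{Group Action on the Weight Space}

Let $G$ be the group generated by the following transformations:
\begin{enumerate}
\item permutations of the experts together with their gate parameters;
\item common translations of all the pairs $(W_i,b_i)$;
\item permutations of the hidden units of an expert, and rescalings $(A_r,u_r,v_r)\mapsto(\lambda A_r,\lambda u_r,v_r/\lambda)$ with $\lambda>0$;
\item when $k=1$, multiplication of the whole router by a positive number.
\end{enumerate}
This group contains all the symmetries identified in \cite{tran}, and hence every alignment that their algorithm can return. For $g\in G$, let $\tau(i)$ be the expert that $g$ moves to position $i$. We write
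\[
\phi_t=(1-t)\phi_A+t\,g\phi_B .
\]

\subsection{Retention of the Seed}

\begin{definition}[Retention]\label{def:ret}
A training algorithm has \emph{retention} $\eta\in(0,1]$ if there are unit vectors $\xi_1,\dots,\xi_n\in\R^d$, depending on the data and the seed, with two properties.
\begin{enumerate}
\item For every dataset, index $i$, unit vector $z$ and $\delta>0$, we have $\PP_\omega(|\xi_i\cdot z|>\delta)\le2e^{-n\delta^2/2}$.
\item With high probability, there are $\beta>0$ and $w_0\in\R^d$ such that the vectors $w_i=(W_i-w_0)/\beta$ satisfy
\[
\max_i\|w_i\|\le1,\qquad \min_i\,w_i\cdot\xi_i\ge\eta-o(1),\qquad \|(w_1,\dots,w_n)\|_{\rm op}\le C .
\]
\end{enumerate}
\end{definition}

Condition 1 says that the directions $\xi_i$ cannot be predicted from the data. Condition 2 says that the trained router is correlated with them.

\begin{example}\label{ex:ret}
Initialize the gate vectors independently with $W_i^0\sim N(0,I_d/d)$, and take $\xi_i=W_i^0/\|W_i^0\|$. Condition 1 is the usual bound on spherical caps, since $d\ge n$. With high probability, all $\|W_i^0\|$ equal $1+o(1)$ and $\|W^0\|_{\rm op}\le3$.

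If the gate vectors are frozen, the retention is therefore $1$, however the biases are trained. For $k=1$ the loss gives the router no gradient, so this is the default case. If training moves each gate vector by at most $\delta<1$, and moves the matrix by $O(1)$ in operator norm, the retention is $(1-\delta)/(1+\delta)$.
\end{example}

\section{A Capacity Threshold for Linear Mode Connectivity}\label{sec:lower}

\subsection{Failure of Connectivity above the Threshold}

Define
\[
\alpha=\alpha(\eta)=\frac{\eta^2}{4-2\eta^2}\in\Big(0,\frac12\Big].
\]

\begin{theorem}[Failure of LMC above the threshold]\label{thm:lower}
For all $\eta\in(0,1]$ and $\varepsilon>0$ there is $\kappa>0$ with the following property. Let $\phi_A,\phi_B$ be independent runs of any training algorithm with retention $\eta$, and suppose that
\[
M\ge n^{1-\alpha(\eta)+\varepsilon}\,hd .
\]
Then, with high probability, for every $g\in G$ there is $t\in(0,1)$ such that
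\begin{equation}\label{eq:main}
\Big|\frac1M\sum_ay_a\,\cS(x_a;\phi_t)\Big|\le n^{-\kappa}\sqrt{\cQ(\phi_t)} .
\end{equation}
Moreover, at this value of $t$:
\begin{enumerate}
\item if $k=1$, then $\cL(\phi_t)\ge1-n^{-2\kappa}$, and the output has the correct sign on at most a fraction $\frac12+n^{-\kappa}$ of the facts;
\item for every $k$, we have $\cL(\phi_t)\ge1-2n^{-\kappa}\sqrt{\cQ(\phi_t)}$.
\end{enumerate}
\end{theorem}

The alignment may be chosen with full knowledge of the data and of both runs. The value of $t$ is the one at which the two routers have equal weight. It is $1/2$ when they have the same scale.

The obstruction depends neither on the ReLU architecture nor on averaging the expert weights.

\begin{theorem}[Arbitrary experts and merging rules]\label{thm:general}
Suppose instead that each expert is a real function specified by $O(hd\log n)$ bits. Interpolate the routers as before. Let the expert in position $i$ be produced by any fixed rule from the bit strings of its two parents and from at most $hd/\sqrt n$ further bits of advice. Then Theorem~\ref{thm:lower} holds simultaneously for all router alignments and all choices of advice.
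\end{theorem}

This includes deep, GELU and gated experts stored in floating point. The advice is long enough to specify a permutation of $h$ hidden units.

\begin{remark}[Origin of the square root]
Take $\eta=1$ and zero biases. In one model, the selected expert has score about $\sqrt{2\log n}$. At the midpoint, the selected expert maximizes a sum of two independent scores, and each of them is only about $\sqrt{\log n}$. Each parent therefore ranks this expert roughly in place $\sqrt n$. A run that does not know its partner would have to store each fact about $\sqrt n$ times.

This reasoning is not a proof. Two parents might jointly determine a label that neither determines alone, and the alignment itself carries information about the labels. We handle both possibilities by considering many runs at once. If merging succeeded, we could find about $\sqrt n$ experts on each side, from different runs, such that all of the roughly $n$ cross pairs merge successfully. These few experts would then encode too many labels.

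The experts are found by the convexity argument of K\H{o}v\'ari, S\'os and Tur\'an \cite{kst}. The final count is similar in spirit to cut-set bounds for coded caching \cite{caching} and to lower bounds for locally decodable codes \cite{katz}. Appendices~\ref{app:pair} and~\ref{app:lower} give the proofs.
\end{remark}

\subsection{Role of the Assumptions}

\textbf{Retention.} Some dependence on the seed is necessary, since an algorithm that ignores its seed returns the same model twice. Accordingly, $\alpha(\eta)\to0$ as $\eta\to0$. The bound on the operator norm excludes routers in which many gate vectors share a large common component after centering. We do not know whether it can be dropped. No load balancing is assumed.

\textbf{The case of $k\ge2$.} Item 2 of Theorem~\ref{thm:lower} gives loss at least $1-o(1)$ whenever the energy is $n^{o(1)}$. This is automatic if the merged experts have bounded outputs. A path on which the loss stays below $1-\delta$ must reach energy $\delta^2n^{2\kappa}/4$ while its output stays bounded in mean square. We do not exclude such cancellation. For $k=1$ it cannot occur.

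\textbf{Relation to the experiments of \cite{tran}.} Those experiments use at most $16$ experts on a shared pretrained backbone, and they measure test loss. Our results are asymptotic in $n$ and concern memorized facts, so the two are consistent.

\section{Linear Mode Connectivity below the Threshold}\label{sec:upper}

\begin{theorem}[Sharpness of the exponent]\label{thm:upper}
Let $\eta\in(0,1]$ and $\varepsilon>0$, and suppose that $M\le n^{1-\alpha(\eta)-\varepsilon}hd$. Algorithm~\ref{alg} has retention $\eta$. There is a fixed permutation of hidden units $g\in G$ such that, with high probability, two independent runs satisfy
\[
\sup_{t\in[0,1]}\cL(\phi_t)=o(1)\qquad\text{and}\qquad\sup_{t\in[0,1]}\cQ(\phi_t)\le256 .
\]
\end{theorem}

The algorithm stores each fact in every expert that might receive it before, or shortly after, the middle of the path. Put
\begin{equation}\label{eq:rho}
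\varrho(t)=1-\frac{\eta^2t^2}{1-\eta^2+\eta^2\big((1-t)^2+t^2\big)} .
\end{equation}
Dividing the numerator and denominator by $t^2$ shows that $\varrho$ is strictly decreasing on $[0,1]$. Also $\varrho(0)=1$ and $\varrho(1/2)=1-\alpha$.

Choose $t_0\in(1/2,3/4]$ with $\varrho(t_0)\ge1-\alpha-\varepsilon/2$. Choose a continuous $\chi:[0,1]\to[0,1]$ that vanishes on $[t_0,1]$ and satisfies $\chi(t)+\chi(1-t)=1$. Define a continuous function $\psi:[0,\infty)\to[0,16]$ by
\[
\psi=0\ \text{ on }[0,\varrho(t_0)],\qquad \psi(\varrho(t))=\frac{\chi(t)}{(1-t)^2}\ \text{ for }t\le t_0,\qquad \psi=1\ \text{ on }[1,\infty).
\]
Then, for all $t\in[0,1]$,
\begin{equation}\label{eq:unity}
(1-t)^2\psi(\varrho(t))+t^2\psi(\varrho(1-t))=1 .
\end{equation}
Let $e_1,\dots,e_d$ be the standard basis of $\R^d$.

\begin{algorithm}[h]
\caption{Redundant Storage for Mixture-of-Experts}\label{alg}
\begin{algorithmic}
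\FOR{$i=1$ to $n$}
\STATE Draw $X_i\sim N(0,I_d/d)$. Set $W_i=\sqrt{1-\eta^2}\,e_i+\eta X_i$ and $b_i=0$.
\STATE Give key $x_a$ the target $y_a\,\psi\big(((e_i\cdot x_a)^2+(X_i\cdot x_a)^2)/(2\log n)\big)$.
\STATE If at most $d\lfloor h/8\rfloor$ targets are nonzero, fit all targets exactly with the first $\lfloor h/2\rfloor$ hidden units, using Lemma~\ref{lem:baum}.
\STATE Set all other parameters of expert $i$ to zero.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The proof is in Appendix~\ref{app:upper}. Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the largest number of facts for which runs with retention $\eta$ can be joined by a segment of vanishing loss and bounded energy is
\[
n^{1-\alpha(\eta)+o(1)}\,hd .
\]
For $k=1$, bounded energy follows from vanishing loss.

\section{Disconnected Solutions of Gradient Flow}\label{sec:flow}

Let $h$ be even. Initialize the gate vectors as in Example~\ref{ex:ret}, and set all biases to zero. Each expert has $h/2$ pairs of hidden units. The two units in a pair share an incoming vector drawn from $N(0,I_d/d)$ and have output weights $\Lambda$ and $-\Lambda$. For large $\Lambda$, this is the symmetric initialization of lazy training \cite{chizat}. We run gradient flow on $\cL$ in all parameters.

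\begin{theorem}[Gradient flow exceeds the threshold]\label{thm:flow}
Let $\varepsilon\in(0,1/4)$ and $M\le n^{1-\varepsilon}hd$. If $\Lambda=\Lambda_n$ is large enough, then gradient flow converges with high probability to a point of zero loss, and it has retention $1$.

If also $M\ge n^{1/2+\varepsilon}hd$ and $k=1$, then two independent runs satisfy, with high probability,
\[
\cL(\phi_A)=\cL(\phi_B)=0\qquad\text{and}\qquad\inf_{g\in G}B(\phi_A,g\phi_B)\ge1-o(1).
\]
For $k\ge2$, the same holds with the infimum restricted to alignments whose path has energy at most $n^{\kappa}$, with $\kappa$ as in Theorem~\ref{thm:lower}.
\end{theorem}

Thus the barrier can persist when the layer has $n^{1/2-\varepsilon}$ times as many parameters as facts. Appendix~\ref{app:flow} contains the proof.

\section{Conclusion}

Aligning symmetries does not by itself make sparse mixtures of experts linearly connected. The interpolated router sends inputs to experts that neither parent selected, and preparing those experts costs a factor $n^{\alpha(\eta)+o(1)}$ in capacity. For a random router this factor is about $\sqrt n$. Better matching cannot lower the exponent, whereas a router that depends less on the seed can. The results concern one layer, Gaussian keys, random labels and fixed $k$. Deep stacks, growing $k$, and paths with large cancellations for $k\ge2$ remain open.

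\begin{thebibliography}{99}\small
\bibitem{ainsworth} S. Ainsworth, J. Hayase, S. Srinivasa. Git Re-Basin: Merging models modulo permutation symmetries. ICLR, 2023.
\bibitem{baum} E. Baum. On the capabilities of multilayer perceptrons. \emph{J. Complexity} 4, 1988.
\bibitem{bbl} S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: A survey of some recent advances. \emph{ESAIM Probab. Stat.} 9, 2005.
\bibitem{bubeck} S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and weights size for memorization with two-layers neural networks. arXiv:2006.02855, 2020.
\bibitem{chizat} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
\bibitem{entezari} R. Entezari, H. Sedghi, O. Saukh, B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. ICLR, 2022.
\bibitem{fedus} W. Fedus, B. Zoph, N. Shazeer. Switch Transformers. \emph{JMLR} 23, 2022.
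\bibitem{ferbach} D. Ferbach, B. Goujaud, G. Gidel, A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. AISTATS, 2024.
\bibitem{gj} P. Goldberg, M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
\bibitem{huang} C. Huang, T. Shi, X. Quan, J. Wang, J. Zhang, Q. Wang. When model merging breaks routing: Training-free calibration for MoE. arXiv:2606.03391, 2026.
\bibitem{jelassi} S. Jelassi et al. Mixture of Parrots: Experts improve memorization more than reasoning. ICLR, 2025.
\bibitem{katz} J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. STOC, 2000.
\bibitem{kst} T. K\H{o}v\'ari, V. T. S\'os, P. Tur\'an. On a problem of K. Zarankiewicz. \emph{Colloq. Math.} 3, 1954.
\bibitem{frankle} J. Frankle, G. K. Dziugaite, D. Roy, M. Carbin. Linear mode connectivity and the lottery ticket hypothesis. ICML, 2020.
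\bibitem{caching} M. A. Maddah-Ali, U. Niesen. Fundamental limits of caching. \emph{IEEE Trans. Inform. Theory} 60, 2014.
\bibitem{oymak} S. Oymak, M. Soltanolkotabi. Towards moderate overparameterization: Global convergence guarantees for training shallow neural networks. arXiv:1902.04674, 2019.
\bibitem{shazeer} N. Shazeer et al. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. ICLR, 2017.
\bibitem{tran} V.-H. Tran, V.-H. Trinh, K. V. Bui, T. M. Nguyen. On linear mode connectivity of mixture-of-experts architectures. NeurIPS, 2025. arXiv:2509.11348.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{wang} Y. Wang et al. Routing drift alone does not diagnose failure in merged MoE LLMs. arXiv:2609.32821, 2026.
\bibitem{warren} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 1968.
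\end{thebibliography}

\appendix

\section*{Table of Notation}

In Appendices~\ref{app:pair} and~\ref{app:lower}, $\zeta\in(0,1/10]$ is a constant. Throughout the Appendix, $n$ is sufficiently large.

\begin{center}
\begin{tabular}{ll}
\toprule
$L$ & $\sqrt{2\log n}$\\
$\Gamma$ & the finite set $\{0,\zeta,2\zeta,\dots\}\cap[0,1/2]$\\
$H_\gamma(\xi)$ & the half-space $\{x:\xi\cdot x\ge\sqrt\gamma\,L\}$ if $\gamma>0$, and $\R^d$ if $\gamma=0$\\
$\xi_i^A,w_i^A$ and $\xi_i^B,w_i^B$ & the vectors of Definition~\ref{def:ret} for the two runs\\
$y$ & the label vector in $\R^M$\\
\bottomrule
\end{tabular}
\end{center}

\section{Standard Tools}

For a standard normal $Y$ and $s\ge0$, we have $c\,e^{-s^2/2}/(1+s)\le\PP(Y\ge s)\le e^{-s^2/2}$. A binomial variable with mean at most $s/6$ exceeds $s$ with probability at most $2^{-s}$.

\begin{lemma}[Sign patterns \cite{warren,gj}]\label{lem:warren}
If $N\ge D$, then $N$ real polynomials of degree at most $\ell$ in $D$ variables take at most $(8e\ell N/D)^D$ sign patterns in $\{-,0,+\}^N$.
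\end{lemma}

In particular, $n^{O(1)}$ polynomials of bounded degree in $D$ variables take $\exp(O(D\log n))$ patterns.

\begin{lemma}[Counting keys]\label{lem:vc}
Fix a Boolean formula with $N$ inputs. With probability at least $1-1/n$, every set $Z$ obtained by applying it to $N$ half-spaces (with $\R^d$ allowed) contains at most $2M\mu(Z)+CNd\log n$ keys.
\end{lemma}

\begin{proof}
Let $\hat\mu$ be the empirical law of the keys, and let $\Pi$ be the growth function of this class of sets. The relative deviation inequality \cite[Theorem 5.1]{bbl} states that, with probability $1-1/n$, all such sets satisfy
\[
\hat\mu(Z)-\mu(Z)\le s\sqrt{\hat\mu(Z)},\qquad s^2=\frac4M\log\big(4n\,\Pi(2M)\big).
\]
Hence $\hat\mu(Z)\le2\mu(Z)+s^2$. By Sauer's lemma, $\Pi(2M)\le(2M+1)^{N(d+1)}$.
\end{proof}

\section{Results on Pairs of Independently Trained Experts}\label{app:pair}

One expert can fit order $hd$ labels. The next result shows that a merged expert can fit only about $n^{-\gamma}hd$ labels in a region that depends on both seeds.

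\begin{proposition}[Label correlation of a merged expert]\label{prop:pair}
Assume Condition 1 of Definition~\ref{def:ret}. With high probability, the following holds for all $\gamma\in\Gamma$, $g\in G$, $t\in[0,1]$ and $i\le n$. If $F$ is either $F_i(\cdot;\phi_t)$ or its sign, then
\begin{equation}\label{eq:pair}
\Big(\sum_{a:\ x_a\in H_\gamma(\xi^A_i)\cap H_\gamma(\xi^B_{\tau(i)})}y_aF(x_a)\Big)^2\le n^{2\zeta-\gamma}hd\,\sum_{a=1}^MF(x_a)^2 .
\end{equation}
\end{proposition}

\begin{proof}
The argument has four steps.
\begin{enumerate}
\item We define vectors that combine all $m^2$ merges between two lists of $m$ experts.
\item We show that none of these vectors has a large correlation with $y$.
\item If \eqref{eq:pair} fails often, we find two lists for which it fails on every pair.
\item We show that the resulting vector contradicts Step 2.
\end{enumerate}
Since $\Gamma$ is finite, we may fix $\gamma$. Put
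\[
m=\lceil n^{\gamma-\zeta}\rceil\le2n^{1/2-\zeta},\qquad Q=n^{2\zeta-\gamma}hd,\qquad K=\lceil(C_0+1)/\zeta\rceil .
\]

\paragraph{Step 1.} A \emph{configuration} consists of:
\begin{itemize}
\item indices $i,j\le n$;
\item weights $\phi_p,\phi'_q$ with router entries bounded by $n^{C_0}$, and unit vectors $z_p,z'_q$, for $1\le p,q\le m$;
\item for each pair $(p,q)$, a time $t_{pq}\in[0,1]$ and an element $g_{pq}\in G$ that moves expert $j$ to position $i$;
\item for each pair $(p,q)$, a nonzero vector $F_{pq}\in\R^M$. Up to a factor $\pm1$, it lists either the values or the signs of $F_i\big(\cdot\,;(1-t_{pq})\phi_p+t_{pq}g_{pq}\phi'_q\big)$ on the keys.
\end{itemize}
Call a point \emph{crowded} if it lies in at least $K$ of the sets $H_\gamma(z_p)$, or in at least $K$ of the sets $H_\gamma(z'_q)$. Define $U\in\R^M$ by $U_a=0$ if $x_a$ is crowded, and otherwise by
\[
U_a=\sum_{p,q}\mathbf 1\{x_a\in H_\gamma(z_p)\cap H_\gamma(z'_q)\}\,\frac{(F_{pq})_a}{\|F_{pq}\|}.
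\]
Each coordinate has at most $K^2$ nonzero terms. By Cauchy--Schwarz, $\|U\|\le Km$. The set $\mathcal U$ of all such vectors depends on the keys but not on the labels.

\paragraph{Step 2.} We claim that, with high probability,
\begin{equation}\label{eq:sup}
\sup_{U\in\mathcal U}\ y\cdot U\le Cm\sqrt{mhd\log n}.
\end{equation}
Condition on keys with $\|x_a\|\le2\sqrt d$ for all $a$, an event of high probability. We will split the configurations into $\exp(O(mhd\log n))$ classes, on each of which $U$ varies by at most $1$ in $\ell^1$. We then pick one representative of each class. Hoeffding's inequality gives $\PP(y\cdot U>s)\le e^{-s^2/(2K^2m^2)}$ for each representative, and a union bound yields \eqref{eq:sup}.

\emph{Discrete choices.} Fix $i$ and $j$. For each pair $(p,q)$, fix the expert permutation, the hidden permutation of expert $j$, and the two binary choices in $F_{pq}$. There are at most $n^2(4\,n!\,h!)^{m^2}=\exp(O(m^2h\log n))$ possibilities. Gate translations have no effect on $F_{pq}$.

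\emph{Real variables.} Each of the $2m$ models contributes its router, one expert and one unit vector. These are $O(hd)$ variables, because $n\le h$. Each pair contributes a time, a router scale and $2h$ rescaling factors, where we treat $\lambda$ and $1/\lambda$ as separate variables. Since $m\le d$, there are $O(mhd)$ variables in total.

\emph{First subdivision.} For $k\ge2$, all differences of interpolated scores at the keys are bounded by some integer $R$ with $n\le R\le n^{O(1)}$. For $k=1$ take $R=n$. Let $\Delta=1/(8m^2M)$. For each pair $(p,q)$ and each key, record the signs of:
\begin{itemize}
\item the preactivations of the merged expert;
\item $s_l(x_a)-s_{l'}(x_a)-\nu\Delta$, for all experts $l,l'$ and all integers $|\nu|\le R/\Delta$;
\item $z_p\cdot x_a-\sqrt\gamma L$ and $z'_q\cdot x_a-\sqrt\gamma L$.
\end{itemize}
These are $n^{O(1)}$ polynomials of degree at most $3$. Their signs determine the half-space memberships, the crowded keys, and the keys that select position $i$. On those keys they determine the gate weight within a factor $e^\Delta$, and this weight is at least $e^{-R}/k$. Indeed, $1/\pi_i=\sum_{l\in T}e^{s_l-s_i}$, which equals $1$ when $k=1$.

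\emph{Second subdivision.} On each class obtained so far, the output $f(x_a)$ of each merged expert is a polynomial of degree at most $6$. Record the signs of $f(x_a)$ and of $f(x_a)\pm e^{-\nu\Delta}f(x_b)$, for all $a,b$ and all integers $0\le\nu\le2R/\Delta$. By two applications of Lemma~\ref{lem:warren}, the total number of classes is $\exp(O(mhd\log n))$.

\emph{Diameter of a class.} Take two configurations in one class, and fix $(p,q)$. If $F_{pq}$ lists signs, it is the same in both. Otherwise, a common key $x_b$ maximizes $|f|$ among the selected keys in both configurations. Divide each $f$ by its own value $|f(x_b)|>0$. At every selected key, the two values now either have the same sign and agree within a factor $e^\Delta$, or both have absolute value at most $e^{-2R}$. The corresponding contribution vectors $F,\tilde F$ therefore satisfy $\|F\|\ge e^{-R}/k$ and
\[
\|F-\tilde F\|\le(e^{2\Delta}-1)\|F\|+2\sqrt M e^{-2R}\le4\Delta\|F\| .
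\]
Their normalizations differ by at most $8\Delta$ in $\ell^2$. Hence the two vectors $U$ differ by at most $8\Delta m^2\sqrt M\le1$ in $\ell^1$. This proves \eqref{eq:sup}.

\paragraph{Step 3.} Fix a dataset that satisfies \eqref{eq:sup}, and also satisfies Lemma~\ref{lem:vc} for the formula in $2m$ half-spaces that defines crowded points. Fix $i$ and $j$. Let $E$ be the set of seed pairs for which \eqref{eq:pair} fails for some $t$, some choice of $F$, and some $g$ with $\tau(i)=j$.\footnote{This set is a projection of a Borel set, so it is measurable for the completed law of the seeds.} It suffices to show that $\PP(E)<n^{-3}$, since we can then take a union bound over $i$ and $j$.

Suppose that $\PP(E)\ge n^{-3}$. Draw independent seeds $\omega_1,\dots,\omega_m$, and let
\[
\mathcal N=\{\omega':(\omega_p,\omega')\in E\text{ for all }p\}.
\]
By Fubini's theorem and Jensen's inequality, the expected measure of $\mathcal N$ is at least $n^{-3m}$.

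Call two unit vectors \emph{nearly orthogonal} if their inner product is at most $n^{-1/4}$ in absolute value. By Condition 1, the vectors $z_p=\xi_i(\omega_p)$ fail to be pairwise nearly orthogonal with probability at most $m^2e^{-\sqrt n/2}$. This is $o(n^{-3m})$, because $m\log n=o(\sqrt n)$. We can therefore fix $\omega_1,\dots,\omega_m$ so that the $z_p$ are pairwise nearly orthogonal and $\PP(\mathcal N)\ge n^{-3m}/2$.

Now choose $\omega'_1,\dots,\omega'_m\in\mathcal N$ one at a time, so that the vectors $z'_q=\xi_j(\omega'_q)$ are pairwise nearly orthogonal. This is possible because each choice excludes a set of seeds of measure at most $2e^{-\sqrt n/2}$. All $m^2$ pairs $(\omega_p,\omega'_q)$ lie in $E$. We obtain a configuration in which, for all $p$ and $q$,
\begin{equation}\label{eq:edges}
\sum_{a:\ x_a\in H_\gamma(z_p)\cap H_\gamma(z'_q)}y_a\frac{(F_{pq})_a}{\|F_{pq}\|}>\sqrt Q .
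\end{equation}

\paragraph{Step 4.} We first bound the number of crowded keys. If $m<K$ there are none. Otherwise $\gamma>\zeta$ and $m\le2n^{\gamma-\zeta}$. The sum of any $K$ of the $z_p$ has squared norm at most $K(1+Kn^{-1/4})$. On the intersection of the corresponding half-spaces, its inner product with $x$ is at least $K\sqrt\gamma L$. That intersection thus has measure at most
\[
n^{-K\gamma/(1+Kn^{-1/4})}\le2n^{-K\gamma}.
\]
The same holds for the $z'_q$. The crowded set therefore has measure at most $4m^Kn^{-K\gamma}\le Cn^{-K\zeta}\le1/M$. By Lemma~\ref{lem:vc}, it contains at most $Cmd\log n$ keys. This is at most $Q/4$, because $Q\ge n^{1/2+2\zeta}d$.

By Cauchy--Schwarz, deleting the crowded keys changes each sum in \eqref{eq:edges} by at most $\sqrt Q/2$. Hence $y\cdot U\ge m^2\sqrt Q/2$. Comparison with \eqref{eq:sup} gives
\[
n^{2\zeta-\gamma}hd=Q\le\frac{C\,hd\log n}{m}\le Cn^{\zeta-\gamma}hd\log n,
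\]
which is false for large $n$.
\end{proof}

\section{Results on Interpolated Routers}\label{app:lower}

\subsection{Location of the Routed Inputs}

\begin{proposition}[Location of the routed inputs]\label{prop:route}
Let $\alpha\in(0,1/2]$. Consider a router with scores $V_i\cdot x+b_i$, where $\|V_i\|\ge c$, $\|(V_1,\dots,V_n)\|_{\rm op}\le C$, and the biases are arbitrary. Let $\xi_i,\xi'_i$ be unit vectors whose cosines with $V_i$ are at least $\sqrt\alpha-o(1)$, uniformly in $i$. Then there are $\gamma_1,\dots,\gamma_n\in\Gamma$ and a set $Z$, given by a fixed Boolean formula in $3n$ half-spaces, such that:
\begin{enumerate}
\item if $x\notin Z$ and $i\in T(x)$, then $x\in H_{\gamma_i}(\xi_i)\cap H_{\gamma_i}(\xi'_i)$;
\item $\mu(Z)\le n^{-\zeta^2/2}$;
\item $\sum_in^{-\gamma_i}\le n^{1-\alpha+6\zeta}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\nu=\zeta^2$ and $\hat V_i=V_i/\|V_i\|$. By continuity, there is a level $\lambda$ such that the half-spaces
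\[
D_i=\{x:V_i\cdot x+b_i\ge\lambda\}=\{x:\hat V_i\cdot x\ge R_i\}
\]
satisfy $\sum_i\mu(D_i)=n^{3\nu}$. Let $a_i$ be $R_i/L$ truncated to $[0,1]$. Let $\rho=\sqrt\alpha-o(1)\le\sqrt\alpha$ be a common lower bound for the cosines. Take $\gamma_i$ to be the largest element of $\Gamma$ that is at most $(\rho a_i-2\zeta)_+^2$.

Let $Z_1$ be the set of points that lie in fewer than $k$ of the $D_i$, and put
\[
Z_2=\bigcup_i\Big(D_i\setminus\big(H_{\gamma_i}(\xi_i)\cap H_{\gamma_i}(\xi'_i)\big)\Big),\qquad Z=Z_1\cup Z_2 .
\]
Outside $Z_1$, every selected expert has score at least $\lambda$. This gives item 1.

\paragraph{Step 1.} We bound $\mu(Z_1)$ by the second moment method. By the norm assumptions, each $i$ has $O(n^{2\nu})$ indices $j$ with $|\hat V_i\cdot\hat V_j|>n^{-\nu}$. For these we use $\mu(D_i\cap D_j)\le\mu(D_i)$.

For any other $j$, consider the square $[-3\sqrt{\log n},3\sqrt{\log n}]^2$. On it, the density of $(\hat V_i\cdot x,\hat V_j\cdot x)$ is at most $1+O(n^{-\nu}\log n)$ times the product of its marginals. Its complement has probability at most $4n^{-9/2}$. Hence $N(x)=\sum_i\mathbf 1_{D_i}(x)$ has mean $n^{3\nu}$ and satisfies
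\[
\mathbb EN^2\le\big(1+O(n^{-\nu}\log n)\big)n^{6\nu}+O(n^{5\nu}).
\]
Chebyshev's inequality gives $\mu(Z_1)=O(n^{-\nu}\log n)$.

\paragraph{Step 2.} Only indices with $\gamma_i>0$ contribute to $Z_2$. For these, $R_i\ge a_iL>0$. Write
\[
\xi_i\cdot x=(\xi_i\cdot\hat V_i)(\hat V_i\cdot x)+Y,
\]
where $Y$ is a centered Gaussian of variance at most $1$, independent of $\hat V_i\cdot x$. If $x\in D_i$ and $Y\ge-2\zeta L$, then $\xi_i\cdot x\ge(\rho a_i-2\zeta)L\ge\sqrt{\gamma_i}L$. Also $\PP(Y<-2\zeta L)\le n^{-4\nu}$. The same argument applies to $\xi'_i$. Therefore $\mu(Z_2)\le2n^{-4\nu}\sum_i\mu(D_i)=2n^{-\nu}$, and item 2 follows.

\paragraph{Step 3.} By construction, $\gamma_i\ge\alpha a_i^2-5\zeta-o(1)$. The Gaussian lower tail bound gives $n^{-a_i^2}\le CL\mu(D_i)+1/n$, so $\sum_in^{-a_i^2}\le n^{3\nu+o(1)}$. By concavity of $s\mapsto s^\alpha$,
\[
\sum_in^{-\gamma_i}\le n^{5\zeta+o(1)}\sum_i\big(n^{-a_i^2}\big)^\alpha\le n^{1-\alpha+5\zeta+3\nu\alpha+o(1)}\le n^{1-\alpha+6\zeta}.\qedhere
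\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:general}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\zeta=\min(\varepsilon/9,1/10)$ and $\kappa=\zeta^2/5$. With high probability, all of the following hold:
\begin{itemize}
\item Condition 2 of Definition~\ref{def:ret}, for both runs;
\item the conclusion of Proposition~\ref{prop:pair};
\item Lemma~\ref{lem:vc}, for the formula of Proposition~\ref{prop:route};
\item $|w_i^A\cdot\xi_j^B|$, $|\xi_i^A\cdot w_j^B|$ and $|\xi_i^A\cdot\xi_j^B|$ are at most $n^{-1/4}$, for all $i$ and $j$.
\end{itemize}
For the last item, condition on the data and one seed, apply Condition 1 to the other seed, and take a union bound. The rest of the proof is deterministic. Fix any $g\in G$.

\paragraph{Step 1.} Up to common translations, the gate vectors of $\phi_A$ and $g\phi_B$ are $\beta w_i^A$ and $\beta'w^B_{\tau(i)}$, for some $\beta,\beta'>0$. Let $t=\beta/(\beta+\beta')$. Then $\phi_t$ selects the same experts as a router with gate vectors
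\[
V_i=w_i^A+w^B_{\tau(i)}
\]
and suitable biases. Their matrix has bounded operator norm.

Write $w,\xi$ for $w_i^A,\xi_i^A$, and $w',\xi'$ for $w^B_{\tau(i)},\xi^B_{\tau(i)}$. Since the cross terms are small,
\[
w\cdot w'=\big(w-(w\cdot\xi)\xi\big)\cdot\big(w'-(w'\cdot\xi')\xi'\big)+o(1)\le1-\eta^2+o(1).
\]
Thus $\|V_i\|^2\le4-2\eta^2+o(1)$, while $V_i\cdot\xi$ and $V_i\cdot\xi'$ are both at least $\eta-o(1)$. It follows that $\|V_i\|\ge\eta/2$ and that both cosines are at least $\sqrt{\alpha(\eta)}-o(1)$.

Proposition~\ref{prop:route} now provides exponents $\gamma_i$ and a set $Z$. Since $M\ge n^{3/2}d$, Lemma~\ref{lem:vc} shows that $Z$ contains at most $3Mn^{-\zeta^2/2}$ keys.

\paragraph{Step 2.} Let $F_i\in\R^M$ list the contributions of expert $i$ in $\phi_t$, so that $\sum_i\|F_i\|^2=M\cQ(\phi_t)$. Split the sum $\sum_i\sum_ay_aF_i(x_a)$ according to whether $x_a\in H_{\gamma_i}(\xi_i^A)\cap H_{\gamma_i}(\xi^B_{\tau(i)})$.

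By Proposition~\ref{prop:pair} and Cauchy--Schwarz, the terms inside these intersections have a sum of absolute value at most
\[
\sum_i\sqrt{n^{2\zeta-\gamma_i}hd}\;\|F_i\|\le\sqrt{n^{1-\alpha+8\zeta}hd}\,\sqrt{M\cQ(\phi_t)}\le n^{-\zeta/2}M\sqrt{\cQ(\phi_t)} .
\]
Every other nonzero term has $x_a\in Z$ and $i\in T(x_a)$. There are at most $3kMn^{-\zeta^2/2}$ such terms. Their sum therefore has absolute value at most $\sqrt{3k}\,n^{-\zeta^2/4}M\sqrt{\cQ(\phi_t)}$. This proves \eqref{eq:main}.

\paragraph{Step 3.} Expanding the square gives
\[
\cL(\phi_t)\ge1-2n^{-\kappa}\sqrt{\cQ(\phi_t)}+\frac1M\sum_a\cS(x_a;\phi_t)^2,
\]
which implies item 2. If $k=1$, the last term equals $\cQ(\phi_t)$. Minimizing over its value gives $\cL(\phi_t)\ge1-n^{-2\kappa}$.

Finally, for $k=1$, repeat Step 2 with each $F_i$ replaced by its sign. The energy is then at most $1$, so $|\sum_ay_a\operatorname{sign}\cS(x_a;\phi_t)|\le n^{-\kappa}M$. This gives the bound on the fraction of correct signs.
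\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The form of the experts was used only in Step 2 of Proposition~\ref{prop:pair}. In that step, add the $2m$ parent strings and the $m^2$ advice strings to the discrete choices. Their total length is
\[
O(mhd\log n)+m^2hd/\sqrt n=O(mhd\log n).
\]
They determine every merged expert exactly, so the preactivations and the second subdivision can be omitted. The first subdivision determines the gate weights within a factor $e^\Delta$, which gives the same bound on the diameter of a class. The remaining steps are unchanged.
\end{proof}

\section{Results on Redundant Storage}\label{app:upper}

The following is the ReLU version of Baum's construction \cite{baum}, due to Bubeck et al.\ \cite{bubeck}. We need the fact that zero targets cost no hidden units.

\begin{lemma}[Sparse interpolation]\label{lem:baum}
Almost surely, any real targets on the keys, of which at most $N$ are nonzero, can be fitted exactly by $4\lceil N/d\rceil$ ReLU units with zero output bias.
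\end{lemma}

\begin{proof}
Split the keys with nonzero targets into groups of size at most $d$. By general position, each group has an affine function $\ell$ that vanishes on the group and on no other key. It also has an affine function $q$ that matches its targets. Take $D>\max_a|q(x_a)|$. For large $K$, the function
\[
\sigma(K\ell+D+q)-\sigma(K\ell+D)-\sigma(K\ell-D+q)+\sigma(K\ell-D)
\]
equals $q$ on the group and vanishes on every other key. Sum over the groups.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We check that the targets fit, locate the selected experts along the path, and evaluate their outputs.

\paragraph{Step 1.} With high probability, $\|X_i\|=1+o(1)$ and $X_i\cdot e_i=o(1)$ uniformly in $i$, and $\|(X_1,\dots,X_n)\|_{\rm op}\le3$. Taking $\xi_i=X_i/\|X_i\|$ shows that the retention is $\eta$.

Given such an $X_i$, the pair $(e_i\cdot x,X_i\cdot x)$ has covariance at most $(1+o(1))I_2$. A key therefore has a nonzero target with probability at most $n^{-\varrho(t_0)+o(1)}$. The number of nonzero targets is binomial, with mean at most $n^{-\varepsilon/2+o(1)}hd$. Hence, with high probability, every expert in both runs fits its targets.

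Let $g$ exchange the first $\lfloor h/2\rfloor$ hidden units of each expert with the next $\lfloor h/2\rfloor$. Every nonzero unit is then interpolated with a zero unit. By homogeneity of the ReLU, expert $i$ of $\phi_t$ computes
\begin{equation}\label{eq:mix}
(1-t)^2\,\cE(\cdot;\theta_i^A)+t^2\,\cE(\cdot;\theta_i^B).
\end{equation}
This is at most $16$ in absolute value on every key, so $\cQ(\phi_t)\le256$.

\paragraph{Step 2.} Fix $\delta\in(0,1)$. For a key $x$, put
\[
P_i=\frac1L\big(e_i\cdot x,\ X_i^A\cdot x,\ X_i^B\cdot x\big)\in\R^3 .
\]
Call $x$ \emph{regular} if all $\|P_i\|\le1+\delta$ and every unit vector has at least $k$ of the points $P_i$ within distance $\delta$.

Each key is regular with probability $1-o(1)$. To see this, divide the last two coordinates of $LP_i$ by $\|x\|/\sqrt d$, which tends to $1$ in probability. The resulting $n$ vectors are independent standard Gaussians. A union bound gives the first requirement. For the second, take a finite $\delta/4$-net of the sphere. For each net point $z$, the ball of radius $\delta/8$ about $(1-\delta/2)z$ receives each rescaled point with probability at least $n^{-1+c}$. So with high probability each of these balls receives at least $k$ points.

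By Markov's inequality, the fraction of irregular keys tends to zero in probability.

\paragraph{Step 3.} The score of expert $i$ in $\phi_t$ is a positive multiple, common to all $i$, of $P_i\cdot z(t)$. Here $z(t)$ is the unit vector in the direction
\[
\big(\sqrt{1-\eta^2},\ \eta(1-t),\ \eta t\big).
\]
At a regular key, every selected expert has $P_i\cdot z(t)\ge1-\delta$, and hence $\|P_i-z(t)\|^2\le5\delta$. This holds for all $t$ at once. By \eqref{eq:rho},
\[
z_1(t)^2+z_2(t)^2=\varrho(t),\qquad z_1(t)^2+z_3(t)^2=\varrho(1-t).
\]
Now combine \eqref{eq:unity}, \eqref{eq:mix} and the uniform continuity of $\psi$. Every selected expert outputs the label up to an error that tends to zero with $\delta$, uniformly in $t$. The gate weights sum to one, so the layer does the same. Each irregular key has squared error at most $17^2$. Since $\delta$ is arbitrary, $\sup_t\cL(\phi_t)$ tends to zero in probability.
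\end{proof}

\section{Results on Gradient Flow}\label{app:flow}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
We show that the initial Jacobian has full rank, and then apply the usual lazy training argument \cite{chizat,oymak}. The kernel estimate in Step 2 follows \cite{oymak,bubeck}.

\paragraph{Step 1.} Fix a small $\delta>0$. Given $x$ with $\|x\|^2\ge(1-\delta)d$, the initial scores are independent. Each exceeds $(1-\delta)L$ with probability at least $n^{-1+\delta-o(1)}$. So the probability, over both $x\sim\mu$ and the router, that fewer than $k$ scores exceed this level is at most $e^{-n^c}$. By Markov's inequality, with high probability over the router, the set of such $x$ has measure at most $1/n$. For $\delta$ small enough, all $i$ then satisfy
\[
\mu\{x:i\in T(x)\}\le\frac1n+n^{-(1-\delta)^2+o(1)}\le n^{-1+\varepsilon/4}.
\]
Colour the keys cyclically with the colours $1,\dots,d$. A \emph{group} is the set of keys of one colour that select one given expert. Its size is binomial with mean at most $2n^{-3\varepsilon/4}h$. With high probability, all $nd$ groups have size at most $N=n^{-\varepsilon/2}h$. Also with high probability, the cosines $\rho_{ab}$ between distinct keys are all at most $n^{-1/4}$ in absolute value.

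\paragraph{Step 2.} Fix a group, belonging to expert $i$. It is independent of that expert's incoming vectors $A_{ir}$. Let $S_{ira}=\mathbf 1\{A_{ir}\cdot x_a>0\}$, with one index $r$ for each pair of units. The second moment matrix of $(S_{ira})_a$ has entries
\[
\frac14+\frac{\arcsin\rho_{ab}}{2\pi}.
\]
The odd Taylor coefficients of $\arcsin$ are positive, and entrywise powers of $(\rho_{ab})$ are positive semidefinite. For a fixed odd $\ell>4C_0+4$, diagonal dominance gives $(\rho_{ab}^\ell)\succeq I/2$. The second moment matrix is therefore at least $cI$.

We use the matrix Chernoff bound \cite{tropp}. Consider a sum of independent positive semidefinite matrices of dimension and norm at most $N$, whose mean is at least $\lambda I$. It is singular with probability at most $Ne^{-\lambda/(8N)}$. Here $\lambda=ch/2$, so the probability is at most $Ne^{-c'n^{\varepsilon/2}}$. Hence, with high probability,
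\begin{equation}\label{eq:indep}
\text{in every group, the vectors }(S_{ira})_r\text{ of its keys are linearly independent.}
\end{equation}

\paragraph{Step 3.} Fix the router. A \emph{pattern} is a choice of the selected sets $T_a$ and of the bits $S_{ira}$. For a fixed pattern, let $J$ be the matrix whose row $a$ is
\[
\big(\pi_i(x_a)\,S_{ira}\,x_a\big)_{i,r},
\]
where the softmax is taken over the fixed set $T_a$. This matrix is real analytic in $(x_1,\dots,x_M)$ on all of $\R^{dM}$.

Suppose that the pattern satisfies \eqref{eq:indep}. Evaluate $J$ at the point where each $x_a$ is the basis vector of its colour. A linear relation among the rows then restricts to a relation within each group. The selected gate weights are positive, so \eqref{eq:indep} forces the relation to be trivial. Thus $\det(JJ^\top)$ is a nonzero analytic function, and it vanishes only on a null set.

There are finitely many patterns, and the keys are Gaussian and independent of the router. So with high probability, the actual matrix $J$ has rank $M$.

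\paragraph{Step 4.} At initialization, $\Lambda J$ is a submatrix of columns of the Jacobian of $(\cS(x_a;\phi))_a$. Almost surely, no scores are tied and no preactivation vanishes at a key. On the event of Step 3, there are thus random numbers $r_0\in(0,1/n)$ and $\sigma_0>0$, which do not depend on $\Lambda\ge1$, with the following property. Within distance $r_0$ of the initialization, the pattern is constant and the $M$-th singular value of the Jacobian is at least $\sigma_0\Lambda$.

Let $R=\sqrt{M\cL}$ be the norm of the residual. Initially $R=\sqrt M$, because the paired units cancel. Inside the ball, $\|\nabla\cL\|\ge2\sigma_0\Lambda R/M$. The flow $\dot\phi=-\nabla\cL$ therefore satisfies
\[
\dot R\le-\sigma_0\Lambda\,\|\dot\phi\|\le-\frac{2\sigma_0^2\Lambda^2}{M}R .
\]
Its length inside the ball is at most $\sqrt M/(\sigma_0\Lambda)$. Choose $\Lambda_n$ so large that this is less than $r_0$ with high probability. The flow then stays in the ball and converges to a point of zero loss.

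The router moves by at most $1/n$, so the retention is $1$ by Example~\ref{ex:ret}. There are no ties at the keys in the limit, so $\cL(g\phi_B)=0$ for every $g\in G$. The barrier bounds now follow from Theorem~\ref{thm:lower} with $\alpha(1)=1/2$.
\end{proof}

\end{document}
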